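# Pool Formation under General Monotone Rewards: Shapley Sharing Has Worst-Case Price of Stability $e$ in Large Oceans

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiayias, Koutsoupias, Markakis and Tsamopoulos compared Shapley sharing with proportional sharing in Proof of Stake pools that earn one unit on reaching a stake threshold. We study the same game for every bounded nondecreasing reward function of a pool's stake, under two regularity conditions that are vacuous when there are only finitely many indivisible players.

For every such function and every finite set of large players, the Price of Stability of the Shapley scheme is at most $e+\epsilon$ once the ocean of small players is large enough. The constant $e$ is best possible. For arbitrary stake distributions, with or without an ocean, the bound is $2/\ln 2+o(1)$ as the optimal welfare grows relative to the largest reward of one pool. Proportional sharing has no such guarantee. Although it is optimal for the threshold reward, its Price of Stability can be linear in the number of players after an arbitrarily small perturbation of that reward.

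If players may split their stake across pools, with one identity per pool, the upper bound $e+o(1)$ holds for every stake distribution as the total stake grows. Our two main welfare bounds also hold on time average along arbitrary improving moves, up to a vanishing error, provided that stake turns over at a suitable rate and newcomers start in suitably formed new pools.

## 1 Introduction

Two rules determine what a stakeholder earns in a Proof of Stake system. The protocol pays each pool according to the stake it has collected, and the pool divides this payment using a reward sharing scheme. Stakeholders choose their pools in response to both.

Kiayias et al. [2025], henceforth KKMT, analyzed this process in the oceanic model of Milnor and Shapley [1978], which has finitely many atomic players and a continuum of negligible ones. In their game a pool earns one unit if its stake reaches a threshold $h$, and nothing otherwise. They proved that proportional sharing has Price of Stability 1. For the Shapley scheme they obtained $4/3+\epsilon$ when all atomic stakes lie in $(h/4,h)$ and the ocean is large. They also obtained a bound of 2 for atomic games with two stake values and enough small players.

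The threshold is one of many rewards that a protocol may use. Rewards can grow linearly up to a cap, be reduced by operating costs, or jump with each additional validator. KKMT name other reward functions as their first direction for further research, and they also ask about unequal stakes and about dynamics. Their equilibria come from solving explicit incentive constraints, a method that depends on both the reward and the stakes.

### 1.1 Our contribution

We address the following question.

*Does either scheme retain good equilibria regardless of how the protocol rewards stake and how stake is distributed?*

In large games the Shapley scheme does, and proportional sharing does not. We measure a partition by its total reward, which for the threshold is the number of winning pools used by KKMT. Reward functions are bounded, nondecreasing and regular in the sense of Definition 2.1.

**A tight bound for large oceans.** For any reward function and any atomic players, the Shapley scheme has Price of Stability at most $e+\epsilon$ when the ocean is large enough (Theorem 3.5). With a suitable reward function, just two atomic players force a ratio of at least $e-\epsilon$ for all large oceans (Theorem 3.6).

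**Arbitrary stakes.** Scale the rewards so that a pool earns at most 1. Every game has an equilibrium of welfare at least $\frac{\ln 2}{2}OPT-5\,OPT^{7/8}$ (Theorem 3.7). As $OPT\to\infty$, the worst Price of Stability over all rewards and populations therefore lies between $e\approx2.718$ and $2/\ln2\approx2.885$. We do not close this gap.

**Proportional sharing.** Its Price of Stability can be $\Omega(n)$ for rewards arbitrarily close to the threshold, with all stakes below that threshold (Theorem 4.1). It also admits no constant bound for large oceans (Theorem 4.2).

**Sybil strategies.** Suppose that players may spread their stake over several pools, with one identity in each. For every stake distribution, some equilibrium of this larger game is within a factor $e+o(1)$ of optimal as the total stake grows (Theorem 5.1).

**Dynamics and pledges.** When stake turns over and newcomers start in suitable new pools, the two main welfare bounds hold on time average from any initial partition, up to a vanishing error (Theorem 6.1). In atomic games, a constant factor with an additive loss also holds when the reward is monotone in both the pool's stake and the stake of its largest member (Theorem 6.2).

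The usual potential method does not give these bounds, because the ratio of potential to welfare can be zero or arbitrarily large. We use the fact that *welfare is the rate at which potential is lost when players leave at random*. At a potential maximizer, this loss must be at least the potential that the departing players could create in new pools. It is therefore enough to build good pools from a random sample of the population. We never need to describe the equilibrium.

### 1.2 Related Work

KKMT is the closest work. Their constants are better than ours in the threshold games that they cover. The atomic threshold game with proportional sharing is the selfish bin covering game of Cao and Yang [2009]. Brünjes et al. [2020] design the protocol's rewards to pools, including rewards that depend on the operator's pledge.

Applying the Shapley value inside each coalition goes back to Aumann and Drèze [1974]. The potential is due to Hart and Mas-Colell [1989]. The integral expressions for the value and the potential come from the multilinear extension [Owen 1972; Casajus and Huettner 2015]. It is known that the resulting atomic game is an exact potential game in the sense of Monderer and Shapley [1996]. See Augustine et al. [2010], who also bound its Price of Anarchy by 2 for monotone submodular values. Thresholds and operating costs violate submodularity.

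The standard bound on the Price of Stability compares potential and welfare directly [Anshelevich et al. 2008]. For Shapley cost sharing, the bounds of Klimm and Schmand [2014] grow with the number of players. Without submodularity, Bachrach et al. [2013] bound the inefficiency of strong equilibria when players receive a fixed fraction of their marginal contributions, or when potential and welfare are close. Neither condition holds here. Hasan [2026] bounds the Price of Stability of hedonic potential games under an explicit slack assumption.

Our hitting time estimate adapts the argument behind Wald's identity [Wald 1944]. Our sampling lemma replaces players by larger ones in sorted order, as in the linear grouping of Fernandez de la Vega and Lueker [1981]. Efficiency under population turnover was studied for learning players in smooth games by Lykouris et al. [2016].

## 2 Model and definitions

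### 2.1 The oceanic model with general pool rewards

The population $N$ consists of finitely many atomic players with stakes $a_i>0$ and an ocean of mass $L\ge0$. Its total stake is $M$. A pool $S=(A,k)$ consists of a set $A$ of atomic players and ocean mass $k$. Its stake is $m(S)=a(A)+k$, where $a(A)=\sum_{i\in A}a_i$. A partition $\Pi$ divides $N$ into finitely many pools.

**Pool rewards.** A pool earns $\rho(S)=R(m(S))$.

**Definition 2.1.** A *reward function* is a bounded nondecreasing function $R:[0,\infty)\to[0,\infty)$, not identically zero, with $R(0)=0$. It must satisfy two regularity conditions: $R$ is right-continuous, and $R(x)/x$ is nondecreasing on some interval $(0,x_0]$.

Examples are the threshold, the capped linear reward $\min(x,h)$, the same reward net of a cost, $\max(0,\min(x,h)-c)$, and staircases with finitely many steps. The second regularity condition keeps the ocean from preferring infinitely many vanishing pools. If $L=0$ and stakes are indivisible, only finitely many values of $R$ matter, so both conditions hold without loss of generality.

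The ratio $R(x)/x$ is upper semicontinuous on $[x_0,\infty)$ and tends to 0. It thus attains its maximum $g^*$ at some $h^*>0$, which we call an *efficient pool size*.

**Remark 1.** A general reward has no distinguished threshold, so we place no upper bound on atomic stakes. They are indivisible except in Section 5.

**Sharing within a pool.** A scheme assigns a payment to every atomic member. The rest of $\rho(S)$ goes to the ocean members, at a *rate* $r(A,k)$ per unit of stake. For a pool with no ocean, including an empty pool, set $r(A,0)=\liminf_{k\downarrow0}r(A,k)$. Our lower bounds do not use this convention.

### 2.2 Equilibria, Welfare and Price of Stability

**Definition 2.2.** A partition is a *Nash equilibrium* if

1. no atomic player gains by joining another pool or opening her own, and
2. every pool with positive ocean mass pays a rate at least that of any other pool, including an empty one.

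In particular, all pools with positive ocean mass pay a common rate at equilibrium.

**Definition 2.3.** The *welfare* of a partition is $W(\Pi)=\sum_{S\in\Pi}\rho(S)$. The maximum welfare of a population $Z$ is $OPT(Z)$, and $OPT=OPT(N)$. The *Price of Stability* (PoS) is the infimum of $OPT/W(\Pi)$ over all equilibria $\Pi$.

Note that $OPT\le g^*M$. We write $x_+=\max(x,0)$ and $\ln_+x=\max(\ln x,0)$, with $\ln_+0=0$. One proof is deferred to the Appendix.

## 3 Analysis of the Shapley scheme for general rewards

### 3.1 The Shapley value and its potential

Give the atomic members of a pool $S=(A,k)$ independent uniform arrival times in $[0,1]$, and let its ocean arrive at constant speed. Let $S_t$ be the part that has arrived by time $t$. It contains each atomic member independently with probability $t$, together with ocean mass $tk$. We use the same notation for populations. The Shapley payment of $i\in A$ is

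$$\phi_i(S)=\int_0^1\mathbb E\big[\rho((S-i)_t+i)-\rho((S-i)_t)\big]\,dt .$$

For the threshold reward this is the probability that $i$ is pivotal, as in KKMT. Define the potential of a pool and of a partition by

$$P(S)=\int_0^1\mathbb E\,\rho(S_t)\,\frac{dt}{t},\qquad \Phi(\Pi)=\sum_{S\in\Pi}P(S).$$

The integrand is at most $g^*m(S)$, so $P$ is finite. It is nonnegative and does not decrease when members are added.

**Lemma 3.1.** *Let $S=(A,k)$ be a pool.*

(a) *$\phi_i(S)=P(S)-P(S-i)$ for every $i\in A$.*

(b) *$\mathbb E\,P(S_u)=\int_0^u\mathbb E\,\rho(S_t)\,dt/t$ for every $u\in[0,1]$.*

(c) *$P(A,k)=P(A,0)+\int_0^k r(A,x)\,dx$. For $k>0$, the one-sided derivatives in $k$ exist and satisfy $\partial^-P(A,k)\le\partial^+P(A,k)=r(A,k)$.*

*Proof.* Conditioning on whether $i\in S_t$ shows that $\mathbb E\rho(S_t)-\mathbb E\rho((S-i)_t)$ is $t$ times the integrand defining $\phi_i$. This gives (a). Thinning $S_u$ with probability $t$ gives the distribution of $S_{ut}$, so (b) follows by a change of variable.

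For (c), put $p_B(t)=t^{|B|}(1-t)^{|A\setminus B|}$ for $B\subseteq A$. For $k>0$,

$$P(A,k)=\sum_{B\subseteq A}\int_0^k p_B(x/k)\,R(a(B)+x)\,\frac{dx}{x}.$$

This is a finite linear combination of terms $k^{-j}\int_0^kx^{j-1}R(a(B)+x)\,dx$, where $j=0$ occurs only for $B=\emptyset$. Hence $P(A,\cdot)$ is locally Lipschitz on $(0,\infty)$ and has one-sided derivatives there. Write $m=m(S)$. Since $p_B(1)=0$ for $B\ne A$,

$$k\,\partial^+P(A,k)-k\,\partial^-P(A,k)=R(m)-R(m-)\ge0. \tag{1}$$

Part (b) reads $\sum_Bp_B(u)P(B,uk)=\int_0^u\mathbb E\rho(S_t)\,dt/t$. Its left derivative at $u=1$ is

$$\sum_{i\in A}\big(P(S)-P(S-i)\big)+k\,\partial^-P(A,k)=R(m-).$$

With (a) and (1), this gives $k\,\partial^+P(A,k)=\rho(S)-\sum_i\phi_i(S)=k\,r(A,k)$. In particular $r\ge0$. Finally, $P(A,\cdot)$ is continuous at 0 by right-continuity of $R$ and dominated convergence. The integral formula follows. ∎

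**Lemma 3.2.** *Both $\Phi$ and $W$ attain their maxima. Every maximizer of $\Phi$ is a Nash equilibrium of the Shapley scheme.*

*Proof.* As $R(x)/x$ is nondecreasing on $(0,x_0]$, the function $R$ is superadditive there. Merging two pools of combined stake at most $x_0$ thus decreases neither $\Phi$ nor $W$. So it suffices to consider partitions with at most $2M/x_0+1$ pools. There are then finitely many placements of the atomic players, and the ocean masses range over a simplex. On this simplex $\Phi$ is continuous and $W$ is upper semicontinuous, so the maxima exist.

By Lemma 3.1(a), the gain of a moving atomic player equals the change in $\Phi$. At a maximizer she therefore cannot gain. For the ocean, take a pool $(A,k)$ with $k>0$ and another pool $(A',k')$, possibly empty. For small $\epsilon>0$, maximality gives

$$P(A',k'+\epsilon)-P(A',k')\le P(A,k)-P(A,k-\epsilon).$$

Divide by $\epsilon$ and let $\epsilon\downarrow0$. Lemma 3.1(c) yields $r(A',k')\le\partial^-P(A,k)\le r(A,k)$. ∎

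From now on, $\Pi^*$ is any maximizer of $\Phi$, and $\Phi^*(Z)$ is the maximum potential of a population $Z$.

**Remark 2.** For the threshold reward, KKMT require all pools of an equilibrium to be winning. If $\Pi^*$ has a winning pool, we may merge the losing pools into it, since they have potential zero. The result is again a maximizer, so our bounds also hold under their definition.

All our upper bounds rest on the next lemma.

**Lemma 3.3 (Turnover).** *Let $\delta\in(0,1)$, and take the ocean of the random sample $N_\delta$ proportionally from all pools.*

(a) *Deleting $N_\delta$ from any partition $\Pi$ lowers its potential, in expectation, by at most $W(\Pi)\ln\frac1{1-\delta}\le\frac{\delta}{1-\delta}W(\Pi)$.*

(b) *$W(\Pi^*)\ge\frac{1-\delta}{\delta}\,\mathbb E\,\Phi^*(N_\delta)$.*

(c) *$\Phi^*(N)\le2\ln2\cdot W(\Pi^*)$.*

*Proof.* What remains of a pool $S$ is distributed as $S_{1-\delta}$. By Lemma 3.1(b) and monotonicity, its expected loss is

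$$\int_{1-\delta}^1\mathbb E\rho(S_t)\,\frac{dt}t\le\rho(S)\ln\frac1{1-\delta}.$$

Summing over pools gives (a).

For (b), delete $N_\delta$ from $\Pi^*$ and arrange it in new pools of total potential $\Phi^*(N_\delta)$. The result is a partition of $N$, so its potential is at most $\Phi(\Pi^*)$. Take expectations and apply (a).

For (c), split each pool $S$ of $\Pi^*$ into $S_{1/2}$ and its complement. By (a), each of the two families of halves has expected potential at least $\Phi^*(N)-W(\Pi^*)\ln2$. Together they have potential at most $\Phi^*(N)$. ∎

### 3.2 The Price of Stability with a large ocean

**Example 3.1.** Take the threshold reward with $h=1$ and no atomic players. A pool of mass $k$ has potential $\ln_+k$. Thus $q\le L$ equal pools have potential $q\ln(L/q)$, which peaks near $q=L/e$. The potential maximizer loses a factor of about $e$, although this game also has optimal equilibria.

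We show that with a large ocean the loss is never asymptotically worse than in this example. We then show that two atomic players can eliminate all substantially better equilibria.

**Lemma 3.4.** *Let $Q$ be a population whose atomic stakes are at most $b\ge0$. If $y>0$, $\delta\in(0,1]$ and $\delta\,m(Q)\ge e(y+b)$, then*

$$\int_0^\delta\Pr[m(Q_t)\ge y]\,\frac{dt}t\ge1 .$$

*Proof.* Let $\tau$ be the first time at which $m(Q_t)\ge y$. Arrival times are almost surely distinct, so $m(Q_\tau)\le y+b$.

Let $U_i$ be the arrival time of player $i$. Let $\tau_i$ be the first time at which the others reach stake $y$, or 1 if they never do. Then $\tau_i\ge\tau$, and $\tau_i$ is independent of $U_i$. Moreover, $U_i\le\tau$ holds exactly when $U_i\le\tau_i$, because $\tau<U_i$ implies $\tau_i=\tau$. Hence $\Pr[U_i\le\tau]=\mathbb E\tau_i\ge\mathbb E\tau$. If $k$ is the ocean mass of $Q$, then

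$$y+b\ge\mathbb E\,m(Q_\tau)=k\,\mathbb E\tau+\sum_ia_i\Pr[U_i\le\tau]\ge m(Q)\,\mathbb E\tau .$$

So $\mathbb E\tau\le\delta/e$. The integral in the statement equals $\mathbb E\ln_+(\delta/\tau)$. By Jensen's inequality this is at least $\ln(\delta/\mathbb E\tau)\ge1$. ∎

**Theorem 3.5.** *Consider any reward function and any population. Fix $h>0$ and $\alpha\ge0$, and let $M_\alpha$ be the total stake of the ocean and of the atomic players with $a_i\le\alpha h$. Then*

$$W(\Pi^*)\ge R(h)\left(\frac{M_\alpha}{e(1+\alpha)h}-1\right). \tag{2}$$

*In particular, if $L>eh^*$, the Shapley scheme satisfies*

$$PoS\le e\cdot\frac{M}{L-eh^*}.$$

*For a fixed reward function and fixed atomic players, this bound tends to $e$ as $L\to\infty$.*

*Proof.* We may assume $M_\alpha>e(1+\alpha)h$, since (2) is trivial otherwise. Set $\delta=e(1+\alpha)h/M_\alpha$, and let $Q$ be the population counted in $M_\alpha$. Put all of $N_\delta$ in one pool. By Lemmas 3.1(b) and 3.4,

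$$\mathbb E\,P(N_\delta)=\int_0^\delta\mathbb E\rho(N_t)\,\frac{dt}t\ge R(h)\int_0^\delta\Pr[m(Q_t)\ge h]\,\frac{dt}t\ge R(h).$$

Lemma 3.3(b) gives $W(\Pi^*)\ge R(h)(1/\delta-1)$, which is (2). For the second claim take $h=h^*$ and $\alpha=0$, and use $OPT\le g^*M$. ∎

The theorem also applies without an ocean. If all stakes are at most $\alpha h^*$ for a fixed $\alpha$, it gives $PoS\le e(1+\alpha)+o(1)$ as $M/h^*\to\infty$.

**Theorem 3.6.** *For every $\epsilon>0$ there is a reward function for which, with two atomic players of stakes 20 and 40, the Shapley scheme has $PoS\ge e-\epsilon$ for all sufficiently large $L$.*

In the construction, player 1 gains slightly by entering any small winning ocean pool. Player 2 then gains by following her. With both present, the ocean's rate drops and the ocean leaves, after which player 1 looks for another pool.

*Proof.* Fix $\lambda\in(1/e,1/2)$ with $1/\lambda>e-\epsilon$. Choose $\eta$ with $0<\eta<\min(1+\ln\lambda,\,1/20)$ and put $c=1-\eta$. For $x>0$ define

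$$\psi(x)=3\lambda-\frac{2(x-1)_++c\,\mathbf 1[x>c]}{x^2},\qquad H(x)=\int_0^{\min(x,e)}\psi(y)\,dy ,$$

and let $H(0)=0$. The function $\psi$ is nonnegative. This is clear on $(0,c]$. On $(c,1]$ it follows from $3\lambda c>1$. For $x>1$ it follows from $3\lambda x^2\ge x^2\ge2x-1\ge2(x-1)+c$. Hence

$$R(x)=\begin{cases}0,&0\le x<1,\\1,&1\le x<20+c,\\2,&20+c\le x<60,\\3+H(x-60),&x\ge60\end{cases}$$

is a reward function. Since $R\le3+3\lambda e<20/e$, every pool with ocean mass at least 20 pays a rate below $1/e$.

**Potentials.** Let $k<20$, and write $u=\mathbf 1[tk\ge1]$ and $v=\mathbf 1[tk\ge c]$. The expected reward of $S_t$, for $S=(A,k)$, is as follows.

| $A$ | $\mathbb E\rho(S_t)$ |
|---|---|
| $\emptyset$ | $u$ |
| $\{1\}$ | $t+(1-t)u+tv$ |
| $\{2\}$ | $2t+(1-t)u$ |
| $\{1,2\}$ | $3t+(1-t)^2u+t(1-t)v+t^2H(tk)$ |

Without ocean, the four potentials are $0,1,2,3$. For $k>0$, integration gives

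$$P(\emptyset,k)=\ln_+k,\qquad P(\{1\},k)=1+\ln_+k+D(k),\qquad P(\{2\},k)=2+\ln_+k-(1-1/k)_+,$$

where $D(k)=(1-c/k)_+-(1-1/k)_+$. We have $0\le D(k)\le\eta$, and $D(k)=\eta/k$ for $k\ge1$.

**Rates.** We apply Lemma 3.1(c). The rate $r(\{1\},k)$ is 0 for $k<c$ and is $(k-\eta)/k^2$ for $k\ge1$. The rate $r(\{2\},k)$ is $(k-1)_+/k^2\le1/4$. With both players,

$$k^3\,r(\{1,2\},k)=(k-1)_+^2+c(k-c)_++\int_0^{\min(k,e)}x^2\psi(x)\,dx .$$

By the choice of $\psi$, the right side equals $\lambda k^3$ for $k\le e$. As $\psi\ge0$, it is at most $\lambda k^3$ for $k>e$. So every pool containing player 2 and some ocean pays a rate of at most $\lambda$. Also,

$$P(\{1,2\},k)=3+\lambda k\qquad\text{for }0\le k\le e.$$

**Equilibria.** Let $L\ge20$, and suppose that an equilibrium has common ocean rate above $\lambda$. Then the pool of player 2 has no ocean, and every pool has ocean mass below 20. So some pool consists of ocean only. Its rate exceeds $1/e$, so its mass $l$ lies in $[1,e)$.

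*Case 1: the pool of player 1 has no ocean.* She earns 1, whether she is alone or with player 2. By joining the ocean pool she would earn $P(\{1\},l)-P(\emptyset,l)=1+\eta/l>1$.

*Case 2: the pool of player 1 has ocean mass $k>0$.* Then player 2 is alone and earns 2. Since $r(\{1\},k)>1/e$, we have $c\le k<e$. By joining player 1, player 2 would earn

$$P(\{1,2\},k)-P(\{1\},k)\ge2+\lambda k-\ln_+k-\eta .$$

For $k<1$ we have $\lambda k\ge\lambda c>\eta$. For $k\ge1$ we have $\lambda k-\ln k\ge1+\ln\lambda>\eta$. So the move is profitable.

Both cases are contradictory. Every equilibrium therefore pays the ocean a rate of at most $\lambda$, and has welfare at most $\lambda L+40/e$. Since $OPT\ge\lfloor L\rfloor$, the theorem follows. ∎

### 3.3 The Price of Stability with arbitrary stakes

We now drop all assumptions on the population. Some additive loss is then unavoidable.

**Example 3.2.** Take one atomic player of stake 1 and an ocean of mass 3. For small $\epsilon>0$, let $R$ be 0 on $[0,1)$, $\epsilon$ on $[1,4)$, and 1 from 4 on. In the grand coalition the atomic player earns $\epsilon/3$, while alone she earns $\epsilon$. Every other partition has welfare at most $4\epsilon$. So the Price of Stability is unbounded when the optimum rests on a single pool.

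**Theorem 3.7.** *For every reward function with $R\le1$ and every population, the equilibrium $\Pi^*$ satisfies $W(\Pi^*)\ge(OPT-1)/4$ and*

$$W(\Pi^*)\ge\frac{\ln2}{2}\,OPT-5\,OPT^{7/8}. \tag{3}$$

*Hence $PoS\le2/\ln2+o(1)$ as $OPT\to\infty$, uniformly over all such rewards and populations.*

An optimal pool can have potential zero. The first step shows that merging optimal pools in pairs recovers a constant fraction of their reward as potential.

**Lemma 3.8.** *If $m(S)\ge2y$, then $P(S)\ge R(y)\ln2$. Consequently, if $R\le1$, every population $Z$ satisfies*

$$\Phi^*(Z)\ge\frac{\ln2}2\,(OPT(Z)-1).$$

*Proof.* Let $q(t)=\Pr[m(S_t)\ge y]$. At least one of $S_t$ and its complement has stake at least $y$, and the complement is distributed as $S_{1-t}$. Thus

$$q(t)+q(1-t)\ge1. \tag{4}$$

It follows that

$$P(S)\ge R(y)\int_{1/2}^1\left(\frac{q(t)}t+\frac{q(1-t)}{1-t}\right)dt\ge R(y)\int_{1/2}^1\frac{dt}t=R(y)\ln2 .$$

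Now order the pools of an optimal partition of $Z$ by nonincreasing stake, with rewards $v_1\ge v_2\ge\cdots$. Merge the first with the second, the third with the fourth, and so on. The resulting potential is at least $(v_2+v_4+\cdots)\ln2\ge\frac{\ln2}2(OPT(Z)-v_1)$. ∎

The second step shows that a random sample keeps almost its proportional share of the optimum. The error depends on neither the stakes nor the reward function. The proof is in Appendix A.

**Lemma 3.9 (Sampling).** *Let $R\le1$, let $s\ge5$ be an integer, and let $\delta=1/s$. Then*

$$\mathbb E\,OPT(N_\delta)\ge\delta(1-4\delta)\,OPT-3s^6 .$$

*Proof of Theorem 3.7.* The first bound follows from Lemma 3.3(c) and Lemma 3.8 with $Z=N$. For the second, Lemmas 3.3(b), 3.8 and 3.9 give, for every integer $s\ge5$,

$$W(\Pi^*)\ge(s-1)\frac{\ln2}2\left(\frac{1-4/s}{s}\,OPT-3s^6-1\right)\ge\frac{\ln2}2\left(1-\frac5s\right)OPT-2s^7 .$$

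If $OPT<5^8$, the right side of (3) is at most zero. Otherwise take $s=\lfloor OPT^{1/8}\rfloor\ge\frac56OPT^{1/8}$. The two error terms then sum to at most $(3\ln2+2)\,OPT^{7/8}\le5\,OPT^{7/8}$. ∎

## 4 Fragility of the proportional sharing scheme

Under proportional sharing, every member of a pool of stake $x$ earns $g(x)=R(x)/x$ per unit of stake. We first show that its optimality for the threshold does not survive small perturbations.

**Theorem 4.1.** *Let $\epsilon>0$, and let $n\ge4$ be such that $n+1$ is prime. There is a game with $n+2$ atomic players, all of stake at most 1, and no ocean, with the following properties. Its reward function is 0 on $[0,2)$ and lies in $[1,1+\epsilon]$ on $[2,\infty)$. Proportional sharing has $PoS\ge n/(2+2\epsilon)$.*

*Proof.* There are $n$ players of stake 1, a player $p$ of stake $\theta$, and a player $p'$ of stake $2\theta$. For $x\ge2$ let

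$$R(x)=1+2\theta\,\lfloor\min(x,n+1)-2\theta\rfloor .$$

Choose $\theta\in(0,1/3)$ small enough that $R<1+\min(\epsilon,1)$. As $\theta\to0$, the rate of a pool with $l\ge2$ unit players tends to $1/l$. We may therefore also assume that such a pool pays a strictly higher rate than every pool with more unit players, wherever $p$ and $p'$ are.

For integers $2\le l\le n$ we have $R(l+2\theta)=R(l+3\theta)=R(l+\theta)+2\theta$ and $R(l+\theta)<l+\theta$. These imply

$$g(l+\theta)<g(l+3\theta)<g(l+2\theta). \tag{5}$$

Suppose that an equilibrium has $q\ge2$ pools with positive reward. Every player belongs to one of them, since otherwise she would gain by joining one. Let $l\ge2$ be the least number of unit players in these pools. No pool has $l+2$ or more unit players, or one of them would move. Likewise, both $p$ and $p'$ are in pools with exactly $l$ unit players.

If only one pool had $l$ unit players, then $n+1=q(l+1)$, contradicting primality. So there are at least two such pools. If $p$ and $p'$ are together, then by (5) player $p'$ gains by moving to another of them. If they are apart, then by (5) player $p$ gains by joining $p'$.

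Every equilibrium thus has at most one rewarded pool, and welfare at most $1+\epsilon$. As $n$ is even, $OPT\ge n/2$. ∎

A large ocean does not restore a constant bound when atomic stakes are unrestricted.

**Theorem 4.2.** *For every $a\ge2$ there is a reward function with two steps for which, with one atomic player of stake $a$, proportional sharing has $PoS\ge a/2-o(1)$ as $L\to\infty$.*

*Proof.* Let $R$ be 0 on $[0,1)$, 1 on $[1,a+1)$, and 2 from $a+1$ on. A pool containing the atomic player pays a rate of at most $2/a$.

Suppose that an equilibrium has ocean rate above $2/a$. Then the atomic player is alone and earns 1, and each ocean pool has some mass $l\in[1,a)$. By joining one she would earn $2a/(a+l)>1$, a contradiction. So every equilibrium has welfare at most $2L/a+2$, whereas $OPT\ge\lfloor L\rfloor$. ∎

## 5 Equilibria with Sybil strategies

In the Sybil strategies of KKMT, an atomic player divides her stake among several pools. We make these strategies part of the game.

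In the *splitting game*, player $i$ contributes $s_{ij}\ge0$ to pool $j$, with $\sum_js_{ij}=a_i$. She counts as one member of each pool that she supports, and receives the sum of her Shapley payments. At equilibrium she cannot gain by any redistribution of her stake among existing pools and finitely many new ones. The condition for the ocean is unchanged.

**Theorem 5.1.** *Consider any reward function and any population, and let $\mu=M/h^*$. The splitting game has an equilibrium of welfare at least*

$$R(h^*)\left(\frac{\mu}{e}-3\sqrt\mu\right),$$

*and no profile has welfare above $R(h^*)\mu$. Its Price of Stability is therefore at most $e+O(\mu^{-1/2})$ as $\mu\to\infty$, uniformly over rewards and stake distributions.*

*Proof.* Rescale so that $h^*=R(h^*)=1$. Then $\mu=M$ and $R(x)\le x$, which gives the upper bound on welfare.

We first show that $\Phi$ has a maximizer over split profiles. Two pools of combined stake at most $x_0$ can be merged, adding each player's contributions, without lowering $\Phi$. To see this, give each player the same arrival time in both pools and use superadditivity. So a bounded number of pools suffices, and the profiles form a compact set. By Fatou's lemma, $\Phi$ is upper semicontinuous on this set, because $R$ is upper semicontinuous and the integrands are bounded by $M$.

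By Lemma 3.1(a), a player's payoff is $\Phi$ minus the potential of the profile with all her contributions deleted. The subtracted term does not depend on her strategy. Thus she cannot gain at a maximizer. The ocean condition follows as in Lemma 3.2.

It remains to bound the welfare $W$ of a maximizer. The claim is trivial for $M\le1$, so let $M>1$ and $\delta=M^{-1/2}$. Delete $N_\delta$, removing all contributions of each sampled player. A player has at most one identity in each pool, so Lemma 3.3(a) still applies. We form new pools from the sample as follows.

A sampled player with $a_i>1$ opens $\lfloor a_i\rfloor$ pools on her own, each of stake at least 1. Their total potential is at least $\lfloor a_i\rfloor\ge a_i/e$.

Let $Q$ consist of the ocean and all players with $a_i\le1$, and put $J=(\lfloor\delta\,m(Q)/e\rfloor-1)_+$. If $J=0$, place $Q_\delta$ arbitrarily. Otherwise, spread the stake of each member of $Q_\delta$ evenly over $J$ new pools. Each has expected potential

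$$\int_0^\delta\mathbb E\,R\big(m(Q_t)/J\big)\,\frac{dt}t\ge\int_0^\delta\Pr[m(Q_t)\ge J]\,\frac{dt}t\ge1,$$

by Lemma 3.4 with $y=J$ and $b=1$.

Since $J\ge\delta\,m(Q)/e-2$, the new pools have expected total potential at least $\delta M/e-2$. By maximality,

$$W\ge\frac{1-\delta}\delta\left(\frac{\delta M}e-2\right)\ge\frac Me-3\sqrt M. \qquad ∎$$

**Remark 3.** The equilibrium may itself contain split stakes. The theorem does not cover several identities of one player inside the same pool. We also do not claim that $e$ is tight for the splitting game.

## 6 Variations of the model

### 6.1 Dynamics with turnover

We return to indivisible stakes. An *improving move* is either a profitable move of an atomic player, or a transfer of ocean mass between two pools during which the destination's rate stays at least the source's rate. By Lemma 3.1, such moves never lower $\Phi$.

Fix $\delta\in(0,1)$ and a *launch rule*, which arranges any group of newcomers into new pools. Let $I$ be the expected potential that this rule creates from $N_\delta$. Starting from a partition $\Pi_0$, each round turns $\Pi_t$ into $\Pi_{t+1}$ in two steps.

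1. A fresh sample $N_\delta$ leaves. Newcomers with the same stakes replace it and are placed by the launch rule.
2. Any finite sequence of improving moves takes place. It may depend on the entire history.

**Theorem 6.1.** *Under the Shapley scheme, for every reward function, initial partition, choice of improving moves and $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,W(\Pi_t)\ge\frac{1-\delta}\delta\,I-\frac{2\,OPT}{\delta T}.$$

*In particular, whenever (2) or (3) gives a positive bound, that bound holds for the time average up to the term $2\,OPT/(\delta T)$, with $\delta$ chosen as in its proof. For (2), the launch rule puts all newcomers in one pool. For (3), it maximizes their potential.*

*Proof.* By Lemma 3.3(a),

$$\mathbb E\,\Phi(\Pi_{t+1})\ge\mathbb E\,\Phi(\Pi_t)-\frac\delta{1-\delta}\,\mathbb E\,W(\Pi_t)+I .$$

Sum over $t<T$. We have $\Phi(\Pi_0)\ge0$, and $\Phi(\Pi_T)\le\Phi^*(N)\le2\,OPT$ by Lemma 3.3(c). This gives the inequality. The proofs of (2) and (3) are lower bounds on $\frac{1-\delta}\delta I$ for the two stated rules. ∎

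The product $\delta T$ is the expected number of times that a unit of stake has been replaced. After $2/\epsilon$ replacements the extra loss is at most $\epsilon\,OPT$, even if play starts from the grand coalition. This is a guarantee on average welfare and does not assert convergence to an equilibrium.

### 6.2 Rewards that depend on a pledge

A protocol can encourage skin in the game by paying more to pools that have a large member. Let $b(S)$ be the largest stake in $S$, with $b(\emptyset)=0$.

**Theorem 6.2.** *In a purely atomic game, let $\rho(S)=F(m(S),b(S))$, where $F$ takes values in $[0,1]$, is nondecreasing in both arguments, and has $F(0,0)=0$. Then the Shapley scheme has an equilibrium of welfare at least $(OPT-1)/(8\ln2)$.*

*Proof.* Without an ocean there are finitely many partitions. The proofs of Lemmas 3.1(a,b) and 3.3 then apply to every monotone $\rho$ with $\rho(\emptyset)=0$. In particular, a potential maximizer is an equilibrium.

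Order the optimal pools by reward, $v_1\ge v_2\ge\cdots$, and merge consecutive pairs. Let $S$ be the union of the $j$-th pair, let $C$ be the pool of smaller stake in that pair, and let $i$ be a largest member of $C$. Put $q(t)=\Pr[m(S_t)\ge m(C)]$.

Conditioning on $i\in S_t$ can only increase this probability. So with probability at least $t\,q(t)$, the set $S_t$ contains $i$ and has stake at least $m(C)$. In that event $\rho(S_t)\ge\rho(C)\ge v_{2j}$. By (4),

$$P(S)\ge v_{2j}\int_0^1q(t)\,dt\ge v_{2j}/2 .$$

Hence $\Phi^*(N)\ge(OPT-1)/4$, and Lemma 3.3(c) completes the proof. ∎

## 7 Conclusions

For the reward functions of Definition 2.1, the two schemes compare as follows.

1. With a large ocean, the worst-case Price of Stability of the Shapley scheme is exactly $e$.
2. With arbitrary stakes, it lies between $e$ and $2/\ln2$ in the limit where the optimum is large relative to the reward of one pool.
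3. Proportional sharing has no constant bound in either regime.
4. The Shapley upper bound $e+o(1)$ holds for all stake distributions of large total stake when stakes can be split across pools, with one identity per pool.

### 7.1 Future work

We conjecture that $e$ is also the right constant for arbitrary indivisible stakes. Proving this along our lines would require a better construction than the pairing of Lemma 3.8. The exact constant for the splitting game is open too, as is the effect of several identities inside one pool. Finally, our equilibria are obtained by maximizing a potential, and we do not know whether equally good exact equilibria can be computed efficiently.

## A Missing proof from Section 3

### A.1 Proof of Lemma 3.9

Fix an optimal partition with pools $C_1,C_2,\dots$. We will choose slightly less than a $\delta$ fraction of these pools and rebuild almost all of them from the sample.

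**Heads and tails.** Let $K=s^5$. List the atomic stakes of $C_j$ as $a_{j,1}\ge a_{j,2}\ge\cdots$, adding dummy players of stake zero so that there are at least $K$. The players of ranks $1,\dots,K$ form the *head* of $C_j$. The remaining players and the ocean form its *tail*, whose stake we denote by $y_j$.

Generate $N_\delta$ as follows, with all choices independent. Each head player is *regular* with probability $\delta(1-\delta)$, *spare* with probability $\delta^2$, and unsampled otherwise. Each atomic tail player is sampled with probability $\delta$. A $\delta$ fraction of each pool's ocean is sampled.

**Fillers.** The *filler* of $C_j$ consists of its sampled tail and its spare head players. Call it *good* if its stake is at least $y_j/(s+2)$. We claim that this happens with probability at least $1-\delta$.

Let $a=a_{j,K}$. If $a=0$, all the stake of the tail is ocean, and the filler is always good. Otherwise, count each spare player as having stake $a$. This gives a lower bound $Y$ on the filler's stake, with mean $\nu=\delta y_j+\delta^2Ka$. The variable $Y$ is a nonnegative constant plus independent terms in $[0,a]$, so its variance is at most $a\nu$. By Chebyshev's inequality,

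$$\Pr[Y<(1-\delta)\nu]\le\frac{a}{\delta^2\nu}\le\frac1{\delta^4K}=\delta .$$

Since $(1-\delta)\delta\ge1/(s+2)$, the claim follows.

**Requests.** Independently of everything else, make each pool a *target* with probability $\gamma=\delta(1-4\delta)$. A target $C_j$ makes $K+1$ requests:

- for each rank $\ell\le K$, one regular player of rank $\ell$ with stake at least $a_{j,\ell}$;
- one batch of $s+2$ good fillers, from pools whose tails have stake at least $y_j$.

Different kinds of requests use disjoint parts of the sample. If all requests of $C_j$ are served, the supplied players have stake at least $m(C_j)$ and so earn at least $\rho(C_j)$ as a pool.

**Serving the requests.** Treat each of the $K+1$ kinds separately. Scan the pools in nonincreasing order of $a_{j,\ell}$ for rank $\ell$, and of $y_j$ for fillers. At pool $j$, first add its supply $\sigma_j$ to a stock. For rank $\ell$, the supply is 1 if the pool's player of that rank is regular. For fillers, it is $1/(s+2)$ if the filler is good. Otherwise it is 0.

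Let $d_j$ indicate that $C_j$ is a target. If $d_j=1$ and the stock is at least 1, serve the request and remove one unit. The scanning order ensures that the supplied items are large enough. If $d_j=1$ and the stock is below 1, the request fails.

At any time, the stock equals the supply so far, minus the requests so far, plus the failures so far. At the last failure it is below 1. So the number of failures is at most $1+D$, where $D\ge0$ is the largest prefix sum, in scanning order, of the variables $\xi_j=d_j-\sigma_j$.

These variables are independent and satisfy $|\xi_j|\le1$. For ranks, $\mathbb E\sigma_j=\delta(1-\delta)$. For fillers, $\frac{1-\delta}{s+2}\le\mathbb E\sigma_j\le\frac1{s+2}$. In both cases $\delta(1-3\delta)\le\mathbb E\sigma_j\le\delta$. Hence

$$\mathbb E\xi_j\le-\delta^2,\qquad \mathbb E\xi_j^2\le\mathbb Ed_j+\mathbb E\sigma_j\le2\delta .$$

Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

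$$\mathbb E\,e^{\delta\xi_j/2}\le1-\frac{\delta^3}2+\frac{\delta^3}2=1 .$$

The maximal inequality for nonnegative supermartingales gives $\Pr[D\ge x]\le e^{-\delta x/2}$, and so $\mathbb ED\le2s$.

The expected number of failed requests of all kinds is therefore at most $(K+1)(2s+1)\le3s^6$. Each failure loses at most one target, whose reward is at most 1. The targets have expected total reward $\gamma\,OPT$, and unused sampled players can be placed in an extra pool. Thus $\mathbb E\,OPT(N_\delta)\ge\gamma\,OPT-3s^6$. ∎
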